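# The upper tail of the prior determines the optimal allocation of sampling capacity in multi-alternative decision making

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with limited time must decide how many options to inspect and how carefully. In an accumulator model of this problem, Ramírez-Ruiz and Moreno-Bote found that five options are best at small capacity, that the best number grows sub-linearly at large capacity for the three priors they examined, and, numerically, that time should be divided evenly. Here we prove sharp results for general priors. Under even sampling, five options are optimal at small capacity if and only if the upper tail of the prior is $O(x^{-3}\log x)$. For every other prior, utility is unbounded at every capacity. At large capacity $C$ we solve the problem asymptotically over all allocations, even or not, for the whole Gumbel class, for the Weibull class with exponent at least one, and for the Fréchet class with exponent above three. The optimal number of options is of order $C^{1/3}$ for a uniform prior, is asymptotic to $2C$ for an exponential prior, and is super-linear for stretched exponential and power-law priors. In the first two classes every near-optimal allocation is asymptotically even. In the third, even allocation loses a constant fraction of the utility to an explicit uneven policy.

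## 1 Introduction

A committee that must commission all its reviews at once can have many proposals read quickly or a few read closely. This is the breadth-depth dilemma, which has been studied in models with discrete samples [2] and in human experiments [3]. Its solution should depend on the environment. Rare and outstanding options can be recognized at a glance, whereas options crowded below a ceiling can only be told apart with care.

Ramírez-Ruiz and Moreno-Bote [1] posed the problem for a continuous resource. Assuming that the prior has moments of all orders, they expanded the utility of a fixed number of options at small capacity and found that the leading term peaks at five. At large capacity they derived a leading-order formula for the Gaussian prior, equivalent to $C/\log C$, and fitted an exponent near $1/3$ for the uniform prior. Their evidence for the optimality of even allocation is numerical and concerns the Gaussian prior.

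Related work treats special priors or different objectives. Frazier and Powell [4] showed that the value of information in Bayesian selection is not concave, so that ignoring some of many identical options can help. Paes Leme et al. [5] gave approximation algorithms for dividing variance among Gaussian variables to maximize their expected maximum. Azevedo et al. [6] studied experiments after which *every* promising option is adopted, so that utility is additive. They found that very small experiments become preferable when a power-law tail has exponent below three. The critical role of this exponent is their insight. Carpentier and Valko [7] obtained rates for choosing one option from a bounded prior when sampling is sequential.

Here we return to the model of [1], in which time is committed in advance and one option is chosen. We first identify exactly the priors for which five is optimal. We then determine the optimal utility and the optimal number of options at large capacity, with upper bounds that cover allocations of any size and shape. The results prove the exponent $1/3$ and an asymptotic form of the optimality of even allocation. They also show where sub-linear growth and even allocation fail. All proofs are in the Methods.

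## 2 Results

### Multi-accumulator model

An unlimited supply of options have independent drifts $\mu_i$, drawn from a known prior with finite positive variance. We choose units in which the prior has mean zero and variance one and the accumulation noise has unit variance. Capacity $C$ then coincides with total time [1]. Sampling an option for time $t$ reveals $\mu+Z/\sqrt t$, where $Z$ is an independent standard normal variable. We write $m_t$ for the resulting posterior mean.

An allocation is a finite list $\mathbf t$ of positive times with sum $C$. The agent chooses the sampled option with the largest posterior mean, so

$$U(\mathbf t)=\mathbb E\max_i m^{(i)}_{t_i},\qquad V(C)=\sup_{\mathbf t}U(\mathbf t).$$

Let $U(M,C)$ be the utility of dividing $C$ evenly among $M$ options. Put $V_e(C)=\sup_M U(M,C)$, and let $M^*$ denote any maximizer.

### Five options at small capacity: an exact condition

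An expansion at fixed $M$ does not exclude the possibility that a huge number of very short samples does better. Whether this happens is decided by the condition

$$\mathbb P(\mu>x)=O(x^{-3}\log x),\qquad x\to\infty. \tag{1}$$

**Theorem 1.**

(a) If (1) holds, then $V(C)<\infty$ for all $C$. Moreover, for all sufficiently small $C$, the unique maximizer of $U(M,C)$ over all $M\ge1$ is $M=5$.

(b) If (1) fails, then $V_e(C)=\infty$ for every $C>0$.

No symmetry, smoothness or regular variation is assumed. A Student prior with three degrees of freedom obeys the rule of five. With $2.9$ degrees of freedom, no number of options is optimal.

### Three classes of priors at large capacity

For real $n>1$, let $Q(n)=\inf\{x:\mathbb P(\mu>x)\le1/n\}$. The priors whose normalized maxima have a nondegenerate limit law form three classes [8], each with a scale $a(n)>0$.

- **Gumbel:** $(Q(un)-Q(n))/a(n)\to\log u$ for every $u>0$. Gaussian, exponential and log-normal priors belong here.
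- **Weibull with exponent $\alpha$:** the prior has a finite upper endpoint $b$, and $a(n)=b-Q(n)$ varies regularly with index $-1/\alpha$. The uniform prior has $\alpha=1$.
- **Fréchet with exponent $\alpha$:** $a(n)=Q(n)$ varies regularly with index $1/\alpha$. These are the power-law tails.

Each theorem below specifies a number $n=n(C)\to\infty$ and determines utility up to $o(a(n))$. This is finer than the fluctuations of the best of $n$ drifts.

We say that *even allocation is asymptotically the only optimum* if $V(C)-V_e(C)=o(a(n))$ and every family of allocations with $U(\mathbf t)=V(C)-o(a(n))$ satisfies

$$\sum_i t_i\,\mathbf 1\{|t_iM^*/C-1|\ge\varepsilon\}=o(C)\qquad\text{for every }\varepsilon>0.$$

### A single formula gives the optimal depth throughout the Gumbel class

Define, for large $n$,

$$D(n)=\sup_{e^4\le u<n}\frac{2\log u}{\big(Q(n)-Q(n/u)\big)^2}. \tag{2}$$

The term $u=e^4$ is asymptotic to $1/(2a(n)^2)$ and represents the time worth spending to rank the leading options. A term with large $u$ is the time needed to keep $u$ inferior options from overtaking the leaders by chance.

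**Theorem 2.** For every prior in the Gumbel class, $D$ is slowly varying, so we may choose $n=n(C)$ with $nD(n)\sim C$. Then $M^*\sim n$, even allocation is asymptotically the only optimum, and

$$V(C)=Q(n)+a(n)\left(\gamma-\frac1{2D(n)a(n)^2}+o(1)\right),$$

where $\gamma$ is Euler's constant.

For Gaussian, exponential and stretched exponential priors, $D(n)a(n)^2\to1/2$ (Sec. 4.7), and hence

$$M^*\sim 2C\,a(M^*)^2 .$$

This gives $C/\log C$ for the Gaussian prior and $2C$ for the exponential prior. For the tail $\exp(-x^\beta)$ it gives order $C(\log C)^{2/\beta-2}$. Growth can therefore be super-linear even when all moments are finite.

The other terms in (2) cannot be dropped. For the standardized version of the log-normal variable $e^{\sigma Z}$, we have $D(n)a(n)^2\to\max(1/2,\sigma^2)$. The optimal depth thus undergoes a transition at $\sigma^2=1/2$.

### Bounded priors give power laws

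For $\alpha>0$ put $F(z)=\mathbb E(z+Z)_+^\alpha$ and $r(z)=\alpha F(z)/F'(z)$. The function $r$ increases from $0$ to $\infty$. Define $N$ and $\rho$ by

$$N(r(z))=F(z),\qquad \rho(s)=s\int_0^\infty e^{-s^{\alpha+2}N(r)}\,dr. \tag{3}$$

**Theorem 3.** Let the prior be in the Weibull class with exponent $\alpha$, and choose $n$ with $n\sim Ca(n)^2$.

(a) The function $\rho$ attains a minimum $\rho_\alpha>0$. We have $M^*\asymp n$ and $b-V_e(C)\sim\rho_\alpha a(n)$.

(b) If $\alpha\ge1$, the minimizer $s_\alpha$ is unique, $M^*\sim s_\alpha^2n$, and $b-V(C)\sim\rho_\alpha a(n)$. Even allocation is asymptotically the only optimum.

(c) For all sufficiently small $\alpha$,
$$\liminf_{C\to\infty}\frac{b-V_e(C)}{b-V(C)}\ge\tfrac12\alpha^{-1/12}.$$

If $\mathbb P(\mu>b-\varepsilon)\sim c\,\varepsilon^\alpha$, then $M^*\asymp C^{\alpha/(\alpha+2)}$. For the uniform prior, $M^*\sim s_1^2(12C)^{1/3}$, which proves the exponent fitted in [1]. Part (b) covers every prior in this class that has a bounded density. Part (c) shows that some restriction on $\alpha$ is necessary.

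### Even allocation is suboptimal for power-law priors

Theorem 1 settles Fréchet exponents below three. For $\alpha>3$, the function

$$H(\lambda)=\int_1^\infty y^{-\alpha}e^{\lambda(1-y^{-\alpha})}\,dy,\qquad\lambda\ge0,$$

increases from $1/(\alpha-1)$ to infinity. Define $\lambda_0$, $\lambda_e$ and $\theta_0$ by

$$H(\lambda_0)=\frac12,\qquad H(\lambda_e)=\frac{\alpha-2}2,\qquad \theta_0^{\,2-\alpha}=\lambda_0+\frac{2(\alpha-3)}{\alpha(\alpha-2)}. \tag{4}$$

**Theorem 4.** Let the prior be in the Fréchet class with $\alpha>3$, and choose $n$ with $2n\log n\sim CQ(n)^2$. Then $M^*\sim\lambda_e^{-2/(\alpha-2)}n$, and

$$\frac{V(C)}{Q(n)}\to\frac\alpha2e^{-\lambda_0}\theta_0^{\,3-\alpha},\qquad \frac{V_e(C)}{Q(n)}\to\frac{\alpha(\alpha-2)}2e^{-\lambda_e}\lambda_e^{\frac{\alpha-3}{\alpha-2}}.$$

The first limit is strictly larger than the second.

The optimal value is approached by discretizing the following profile. Sample $\lambda_0\theta_0^\alpha n$ options, each for at least $t_0=C/(n\theta_0^2)$. For every $t\ge t_0$, give more than time $t$ to a fraction

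$$\frac{\alpha-3}{\alpha\lambda_0}\Big(\frac{t_0}t\Big)^{\alpha/2}$$

of them. The policy combines a block of equal short samples with a power-law spread of longer ones. If $\mathbb P(\mu>x)\sim cx^{-\alpha}$, then $n\asymp(C/\log C)^{\alpha/(\alpha-2)}$.

## 3 Discussion

The two capacity regimes differ in how much they depend on the environment. At small capacity, the rule of five holds whenever the problem has a finite value. At large capacity, the upper tail controls both the number of options and the division of time. Additional capacity should make each inspection longer under a Gaussian prior, leave its length asymptotically unchanged under an exponential prior, and make it shorter under a power law. Experiments like those of [3] could test this reversal.

Theorem 3 also measures the cost of committing time in advance. For a uniform prior, no advance allocation has regret of smaller order than $C^{-1/3}$. Sequential sampling achieves order $C^{-1/2}$ in the analogous model with bounded rewards [7].

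The results have limits. Theorem 1 determines the best number of options under even sampling, and Theorems 2 and 3 establish evenness asymptotically. None of them asserts that an even split is exactly optimal at a finite capacity. We have not determined where evenness breaks down for Weibull exponents below one. At large capacity, we have not treated the Fréchet exponent three or priors outside the three classes.

## 4 Methods

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The posterior mean increases with the observation [1]. It is also a martingale in $t$, so $\mathbb E(m_t-y)_+$ is nondecreasing in $t$ and at most $\mathbb E(\mu-y)_+$, and extra time never lowers utility. We repeatedly use the bound

$$U(\mathbf t)\le y+\sum_i\mathbb E(m_{t_i}-y)_+. \tag{5}$$

### 4.1 The posterior mean after a short sample

We use the Hermite expansion of [1], after a truncation that removes the need for higher moments. Put $R=\sqrt{\log(1/t)/(2t)}$ and $B(t)=\mathbb E[\mu;\mu>R]$.

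**Lemma 1.** Assume (1). As $t\to0$, we have $\mathbb E|m_t/\sqrt t-Z|\to0$ and $B(t)=O(t)$. Moreover, there is a function $\delta(t)\to0$ such that, for small $t$ and all $y>0$,

$$\mathbb E(m_t-y)_+\le B(t)+\frac{192\,t^2}{y^3}+\frac{t\,\delta(t)}y. \tag{6}$$

*Proof.* Integrating (1) gives $B(t)=O(R^{-2}\log R)=O(t)$.

Given $\mu$, the variable $\zeta=\sqrt t\mu+Z$ has density $\ell_\mu(\zeta)=e^{\sqrt t\mu\zeta-t\mu^2/2}$ relative to the standard normal law. Denote expectation under that law by $\mathbb E_0$. Let $f=\mu\mathbf 1\{-t^{-1/2}\le\mu\le R\}$, and average over the prior to define

$$\ell(\zeta)=\mathbb E\,\ell_\mu(\zeta),\qquad\Psi(\zeta)=\mathbb E[f\ell_\mu(\zeta)].$$

Jensen's inequality gives $\ell\ge e^{-t/2}\ge1/2$. Since $\ell_\mu=\sum_k(\sqrt t\mu)^k\mathrm{He}_k/k!$, orthogonality gives

$$\mathbb E_0(\Psi-\sqrt t\zeta)^2=(\mathbb Ef)^2+t(\mathbb E[f\mu]-1)^2+\sum_{k\ge2}\frac{t^k}{k!}(\mathbb E[f\mu^k])^2. \tag{7}$$

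Finite variance implies $\mathbb E|\mu-f|=o(\sqrt t)$ and $\mathbb E[f\mu]\to1$, so the first two terms are $o(t)$. For $k\ge2$,

$$|\mathbb E[f\mu^k]|\le t^{-(k-2)/2}\,\mathbb E[|\mu|^3;|\mu|\le t^{-1/2}]+R^{k-2}\,\mathbb E[\mu^3;0<\mu\le R].$$

The first truncated moment is $o(t^{-1/2})$ by finite variance. The second is $O(\log^2R)$ by (1). The sum in (7) is therefore $o(t)+O(t^2e^{tR^2}\log^4R)$. As $e^{tR^2}=t^{-1/2}$, the whole of (7) is $o(t)$.

Because $\mu\le f+\mu\mathbf 1\{\mu>R\}$,

$$\mathbb E(m_t-y)_+\le B(t)+\mathbb E_0(\Psi-y\ell)_+\le B(t)+\mathbb E_0(\sqrt t\zeta-\tfrac y4)_++\mathbb E_0(\Psi-\sqrt t\zeta-\tfrac y4)_+ .$$

The inequalities $(u-c)_+\le u^4/c^3$ and $(u-c)_+\le u^2/c$, valid for $c>0$, now give (6). Finally,

$$\mathbb E|m_t-\sqrt t\zeta|\le\mathbb E|\mu-f|+\mathbb E_0|\Psi-\sqrt t\zeta|+\sqrt t\,\mathbb E_0|\zeta(1-\ell)|=o(\sqrt t).$$

The last expectation tends to zero by Scheffé's lemma, since $\ell\to1$ pointwise and $\mathbb E_0[|\zeta|\ell]=\mathbb E|\sqrt t\mu+Z|\to\mathbb E|Z|$. As $\mathbb E|\zeta-Z|\le\sqrt t$, the proof is complete. ∎

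### 4.2 Proof of Theorem 1

**(a)** By (6) and the bound $\mathbb E(m_t-1)_+\le1$, there is $K$ with $\mathbb E(m_t-1)_+\le Kt$ for all $t$. Thus $V(C)\le1+KC$.

Taking $y=\sqrt C/4$ in (5) and (6) gives, uniformly in $M$ for small $C$,

$$\frac{U(M,C)}{\sqrt C}\le\frac14+O(\sqrt C)+O(1/M)+4\sup_{t\le C}\delta(t).$$

There is therefore $M_0>5$ such that this ratio is below $1/2$ for all $M\ge M_0$ and all small $C$. For each of the finitely many $M<M_0$, Lemma 1 shows that the ratio tends to $e_M/\sqrt M$, where $e_M$ is the expected maximum of $M$ independent standard normals. We have $e_1=0$, and the tables of [9] give, to four decimals:

| $M$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 | 14 | 25 |
|---|---|---|---|---|---|---|---|---|---|---|
| $e_M$ | 0.5642 | 0.8463 | 1.0294 | 1.1630 | 1.2672 | 1.3522 | 1.4236 | 1.5388 | 1.7034 | 1.9653 |

Hence $e_5/\sqrt5>0.52$, while $e_M/\sqrt M<0.518$ for every other $M$. For untabulated $M\le25$ this follows from monotonicity of $e_M$. For $M\ge26$ it follows from $e_M\le\sqrt{2\log M}$.

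**(b)** Fix $C$. Write $q=\mathbb P(\mu>x)$, and let $x\to\infty$ along a sequence on which $x^3q/\log x\to\infty$. Sample $M=\lfloor Cx^2/(64\log x)\rfloor$ options evenly, so that $t\ge64x^{-2}\log x$. An observation $Y=\mu+Z/\sqrt t$ satisfies

$$p:=\mathbb P(Y>x/2)\le\frac{16}{x^2}+e^{-tx^2/32}\le\frac{17}{x^2},\qquad \mathbb E[\mu;Y>x/2]\ge\frac{xq}2-e^{-tx^2/8}\ge\frac{xq}2-x^{-8}.$$

Choose the first of the options $1,\dots,M-1$ whose observation exceeds $x/2$, or option $M$ if there is none. This rule earns $\mathbb E[\mu;Y>x/2]\sum_{j=0}^{M-2}(1-p)^j$. Since $Mp\to0$, it follows that

$$U(M,C)\ge(1-o(1))\frac{Cx^3q}{128\log x}\to\infty.\qquad∎$$

The priors of Theorems 2–4 have upper tails $O(x^{-3-\varepsilon})$ for some $\varepsilon>0$, so for them $B(t)=o(t)$. Equations (5) and (6) then give $\limsup_{M\to\infty}U(M,C)\le y$ for every $y>0$. Since $U(2,C)>0$, a maximizer $M^*$ exists at every capacity.

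### 4.3 Rescaling at large capacity

**Slow variation of $D$.** In the Gumbel class, $a$ is slowly varying. The function $x_n(u)=(Q(n)-Q(n/u))/a(n)$ is nondecreasing in $u$ and tends to $\log u$ locally uniformly. Put

$$L(n)=D(n)a(n)^2=\sup_{e^4\le u<n}\frac{2\log u}{x_n(u)^2}. \tag{8}$$

The term $u=e^4$ shows that $\liminf L(n)\ge1/2$.

Fix $c>0$, and let $u_n$ attain $L(cn)$ up to a factor $1+o(1)$. Along a subsequence with $u_n$ bounded, $L(cn)\le1/2+o(1)$. Along one with $u_n\to\infty$, we have $x_{cn}(u_n)\sim x_n(u_n/c)\to\infty$ and $\log u_n\sim\log(u_n/c)$. In both cases $L(cn)\le(1+o(1))L(n)$. Applying this also to $1/c$ shows that $L(n)$, and hence $D(n)$, is slowly varying.

In all three theorems, $n(C)$ therefore exists as an asymptotic inverse of a regularly varying function of positive index.

**Scaled variables.** Write $a=a(n)$. Let $b=Q(n)$ in the Gumbel case and $b=0$ in the Fréchet case. In the Weibull case $b$ remains the endpoint. Let $I=(0,\infty)$ in the Fréchet case and $I=\mathbb R$ otherwise.

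We measure drifts by $x=(\mu-b)/a$ and times by $\tau=nt/C$, so the budget is $\sum_i\tau_i=n$. An option with time $\tau$ reveals $x$ with precision $\tau L_C$, where $L_C=Ca^2/n$.

In the Weibull case $L_C\to L:=1$. In the Fréchet case $L_C\sim2\log n$, and we set $L=\infty$. In the Gumbel case $L_C\sim L(n)$. It suffices to prove Theorem 2 along subsequences, so there we assume $L_C\to L\in[1/2,\infty]$.

Let $\nu_C$ be $n$ times the law of $x$. We use the following standard facts as $C\to\infty$.

- **(E1)** For $y\in I$, $\nu_C(y,\infty)\to\nu(y,\infty)$, which equals $e^{-y}$, $(-y)_+^\alpha$ or $y^{-\alpha}$ in the Gumbel, Weibull or Fréchet case [8, Ch. 1].
- **(E2)** The integral $\int_{x>1}x^q\,d\nu_C$ stays bounded for every $q>0$, provided $q<\alpha$ in the Fréchet case. In the Weibull case, $\nu_C[-r,0]=O((1+r)^{\alpha+1})$ uniformly in $r\ge0$. These follow from the Potter and Drees inequalities [8, App. B].
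- **(E3)** In the Gumbel and Weibull cases, the maximum of $M\asymp n$ copies of $x$ has bounded second moment, because the prior has finite variance [8, Thm. 5.3.1].

Let $G_C(\tau,y)$ be $n$ times the probability that the scaled posterior mean exceeds $y$, and put $S_C(\tau,y)=\int_y^\infty G_C(\tau,y')\,dy'$. Let $p=\tau L_C$, and let $\varphi_p$ be the centered normal density with precision $p$. Monotonicity of the posterior mean gives

$$S_C(\tau,y)=\int\Big[\int(x-y)\varphi_p(z-x)\,d\nu_C(x)\Big]_+dz=\sup_h\int(x-y)\,\Phi\big(\sqrt p\,(x-h)\big)\,d\nu_C(x). \tag{9}$$

### 4.4 Limiting distribution of the posterior means

Our first bound is a Neyman–Pearson calculation. It shows how a large mass of inferior options hides the good ones.

**Lemma 2.** Let $x_-<\min(y,R)$, and let $K>0$ satisfy $K\ge\int(x-y)_+\,d\nu_C$. Suppose that $W=\int_{[x_-,y]}(y-x)\,d\nu_C>0$. With $k=\log(W/K)$ and $d=\sqrt{\tau L_C}\,(R-x_-)$,

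$$S_C(\tau,y)\le\int_{x>R}(x-y)_+\,d\nu_C+K\,\bar\Phi\Big(\frac kd-\frac d2\Big). \tag{10}$$

*Proof.* Fix $h$ and put $z=\sqrt p\,(h-x_-)$. The last integral in (9) is at most the first term of (10) plus

$$K\bar\Phi(z-d)-W\bar\Phi(z)=\int_z^\infty\big(K\varphi(u-d)-W\varphi(u)\big)\,du.$$

The integrand is positive only for $u>k/d+d/2$, where it is at most $K\varphi(u-d)$. ∎

For $y\in I$, define

$$G(\tau,y)=\begin{cases}e^{-y-1/(2L\tau)}&\text{Gumbel},\\ \tau^{-\alpha/2}N(-y\sqrt\tau)&\text{Weibull},\\ \max(y,\tau^{-1/2})^{-\alpha}&\text{Fréchet},\end{cases} \tag{11}$$

where $N(r)=0$ for $r\le0$. There is one exception: in the Gumbel case with $L>1/2$, we set $G(\tau,y)=0$ for $\tau<1$. Put $S(\tau,y)=\int_y^\infty G(\tau,y')\,dy'$, which is right-continuous in $\tau$.

When $L<\infty$, formula (11) results from using $\nu$ as an improper prior with precision $p=\tau L$:

- In the Gumbel case, the observation $z$ has density $e^{-z+1/(2p)}$ and the posterior mean is $z-1/p$.
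- In the Weibull case with $p=1$, an observation $z$ of the distance $-x$ has density $F'(z)$, and the posterior mean distance is $r(z)$. Other precisions follow by scaling.

Thus, for $L<\infty$ and outside the exception, (9) also holds with $S,\nu,L$ in place of $S_C,\nu_C,L_C$. In the Fréchet case, $S(\tau,y)=\int_{x>\theta}(x-y)_+\,d\nu$ with $\theta=\tau^{-1/2}$.

Call $\tau$ *admissible* if $\tau>1$ in the Gumbel case, or $\tau>0$ in the other cases.

**Lemma 3.** Let $y\in I$.

(i) For every $\tau>0$, $\limsup S_C(\tau,y)\le S(\tau,y)$.

(ii) If $\tau_C\to0$ or $\tau_C\to\infty$, then $S_C(\tau_C,y)/\tau_C\to0$.

(iii) If $\tau_C$ tends to an admissible $\tau$, then $G_C(\tau_C,y)\to G(\tau,y)$.

*Proof of (i) and (ii).* By (E1) and (E2),

$$S_C(\tau,y)\le\int(x-y)_+\,d\nu_C\to\int(x-y)_+\,d\nu .$$

This proves (ii) for $\tau_C\to\infty$, and (i) in the Gumbel case with $L=\infty$ and $\tau\ge1$. It also allows us to fix $K$ in Lemma 2. The following three cases cover what remains.

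*Case $L<\infty$.* Deleting the part of $\nu_C$ below a level $x_-<y$ can only increase (9). After this deletion, the inner integral in (9) converges in $L^1(dz)$. To see this, apply (E1), (E2) and Scheffé's lemma separately to the positive and negative parts of $x-y$. Letting $x_-\to-\infty$ gives (i) outside the exception, by dominated convergence.

For $\tau=\tau_C\to0$, fix $x_-$ so negative that eventually $k\ge1$, and take $R=\tau^{-1/4}$. By (E2), the first term of (10) is $O(R^{-5})=o(\tau)$. The second is $o(\tau)$ because $d=O(\tau^{1/4})$.

*Gumbel case with $L>1/2$.* Let $u$ attain (8) up to a factor $1+o(1)$. Since $L>1/2$, we must have $u\to\infty$. Consequently $x_0:=x_n(u)\to\infty$ and $L_Cx_0^2\sim2\log u$.

Take $x_-=-x_0$. As $\nu_C[-x_0,\infty)\ge u$, we have $W\ge u-\nu_C(y-1,\infty)=u-O(1)$. Hence $k\ge(1-o(1))\log u$.

Fix $\tau_0<1$ and $\delta>0$ with $(1+2\delta)\tau_0^{1/4}<1$. For $\tau\le\tau_0$, put $R=\delta x_0\tau^{-1/4}$ and $\psi=(1+2\delta)\tau^{1/4}$. For large $C$ we have $d\le\psi\sqrt{2k}$, so

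$$\frac kd-\frac d2\ge\sqrt{k/2}\,(\psi^{-1}-\psi)\ge c\sqrt k\,\tau^{-1/4}$$

with $c>0$ independent of $\tau$. Thus (10) gives

$$S_C(\tau,y)=O\big((x_0^{-5}+k^{-5/2})\,\tau^{5/4}\big)\qquad\text{uniformly for }\tau\le\tau_0.$$

This proves (ii) and the exceptional case of (i).

*Fréchet case.* Since $a\to\infty$, every fixed $x_-<0$ gives $W\ge ny/3$ for large $C$. Hence $k\ge(1-o(1))\log n$.

For fixed $\tau$ and small $\delta>0$, take $x_-=-\delta\theta$ and $R=(1-2\delta)\theta$. Then $d\sim(1-\delta)\sqrt{2\log n}$, so the second term of (10) tends to zero. Letting $\delta\to0$ gives (i).

For $\tau=\tau_C\to0$, choose $q\in(3,\alpha)$ and $\eta$ with $1/(q-1)<\eta<1/2$. Take $x_-=-1$ and $R=\tau^{-\eta}$. The first term of (10) is $O(R^{1-q})=o(\tau)$. Also $d=O(\tau^{1/2-\eta}\sqrt{\log n})$, so eventually $k/d-d/2\ge\tau^{\eta-1/2}$. The second term is therefore $o(\tau)$ as well.

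*Proof of (iii).* We first show that $\liminf S_C(\tau,y)\ge S(\tau,y)$ for admissible $\tau$.

In the Gumbel and Weibull cases,

$$\limsup_{C\to\infty}\int_{x<0}e^{-\tau L_Cx^2/2}\,d\nu_C<\infty\qquad\text{for every admissible }\tau. \tag{12}$$

In the Weibull case this follows from (E2). In the Gumbel case, $\nu_C$ is the image of Lebesgue measure on $(0,n)$ under $u\mapsto-x_n(u)$. By (8), the integral is then at most $e^4+\int_{e^4}^\infty u^{-\tau+o(1)}\,du$, with the $o(1)$ uniform in $u$.

Fix $h$ in (9). Apply the Gaussian tail bound and (12) with a slightly smaller admissible time. As $L_C$ is bounded away from zero, the contribution of $x<x_-$ tends to zero as $x_-\to-\infty$, uniformly for large $C$. The remaining integral converges by (E1) and (E2), with $\Phi$ replaced by $\mathbf 1\{x>h\}$ if $L=\infty$. Taking the supremum over $h$ gives the lower bound.

In the Fréchet case, take $h>\max(y,\theta)$ and $\delta\in(0,y)$ with $h-\delta>\theta$. The contribution of $x\le\delta$ to (9) has absolute value at most

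$$O(n)\exp\big(-(1+o(1))\,\tau(h-\delta)^2\log n\big)\to0.$$

The rest tends to $\int_{x>h}(x-y)\,d\nu$. Letting $h\downarrow\max(y,\theta)$ gives the lower bound.

Together with (i), this proves $S_C\to S$ at admissible times. Since $S_C$ is monotone in $\tau$ and $S$ is continuous at these times, also $S_C(\tau_C,\cdot)\to S(\tau,\cdot)$ on $I$. These functions are convex and the limit is differentiable, so their one-sided derivatives converge. ∎

### 4.5 Utility of allocations made of equal blocks

For a nonincreasing function $\Lambda\ge0$ on $I$, put

$$J(\Lambda)=\int_0^\infty(1-e^{-\Lambda(y)})\,dy-\int_{I\cap(-\infty,0)}e^{-\Lambda(y)}\,dy.$$

This is the mean of the law with distribution function $e^{-\Lambda}$. In the Fréchet case, any remaining mass is placed at zero.

**Lemma 4.** Consider a fixed number of blocks, where block $j$ has $(\beta_j+o(1))n$ options with a common time $\tau_j+o(1)$. Assume $\beta_j>0$ and $\tau_j$ admissible. Then $(U-b)/a\to J(\Lambda)$, where $\Lambda=\sum_j\beta_jG(\tau_j,\cdot)$.

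*Proof.* Let $X$ be the largest scaled posterior mean. Independence and Lemma 3(iii) give $\mathbb P(X\le y)\to e^{-\Lambda(y)}$ on $I$. It remains to prove uniform integrability.

For the positive part, use $\mathbb E(X-y)_+=O\big(\int(x-y)_+\,d\nu_C\big)$ and (E2). In the Fréchet case the negative part satisfies $\mathbb EX_-\le\mathbb E|\mu|/a\to0$.

In the other cases, consider the first block, with scaled drifts $x_i$, observations $z_i$ and precision $p$. Let $\hat x$ be the drift of the option with the largest observation. For $0<\varepsilon<1$,

$$(\hat x_-)^2\le\varepsilon^{-2}\big((\max_iz_i)_-\big)^2+\sum_ix_i^2\,\mathbf 1\{x_i<0,\ z_i>\varepsilon x_i\}.$$

The largest observation is at least $\max_ix_i$ plus an independent normal variable of variance $1/p$. The first term therefore has bounded expectation by (E3). The expectation of the sum is

$$O\Big(\int_{x<0}x^2e^{-p(1-\varepsilon)^2x^2/2}\,d\nu_C\Big).$$

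Choose $\varepsilon$ so that $(1-\varepsilon)^2\tau_1$ is admissible. Then this integral is bounded, by (12) at a slightly smaller admissible time. Finally, $X\ge\mathbb E[\hat x\mid\text{observations}]$, so $X_-$ has bounded second moment by Jensen's inequality. ∎

For an even allocation with time $\tau_C=n/M$, inequality (5) reads $(U-b)/a\le y+S_C(\tau_C,y)/\tau_C$. If $\tau_C\to0$ or $\infty$, Lemma 3(ii) gives $\limsup(U-b)/a\le\inf I$. By Lemma 4, any fixed admissible time does strictly better. Hence $M^*\asymp n$.

In the Weibull and Fréchet cases all times are admissible. Applying Lemma 4 along subsequences gives

$$\frac{V_e(C)-b}a\to\max_{\tau>0}J\big(G(\tau,\cdot)/\tau\big), \tag{13}$$

and every limit point of $n/M^*$ attains this maximum.

### 4.6 An upper bound for arbitrary allocations

We compare the marginal gain per unit of time across all depths, in the manner of the equivalence theorem of optimal design [10].

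**Lemma 5.** Let $w=e^{-\Lambda_*}$ be the continuous distribution function of a law on $I$ with finite mean. Put

$$g(\tau)=\frac1\tau\int_Iw(y)G(\tau,y)\,dy,\qquad g_*=\int_Iw\Lambda_*\,dy.$$

If $g(\tau)\le g_*<\infty$ for all $\tau$, then $\limsup(V(C)-b)/a\le J(\Lambda_*)$.

If in addition $A$ is closed in $(0,\infty)$ and $\sup_Ag<g_*$, then allocations with $(U-b)/a\to J(\Lambda_*)$ spend only $o(C)$ on options with $\tau_i\in A$.

*Proof.* Fix $y_0\in I$ and define

$$g_C(\tau)=\frac1\tau\int_{y_0}^\infty w(y)G_C(\tau,y)\,dy=\frac1\tau\int_IS_C\big(\tau,\max(y,y_0)\big)\,dw(y).$$

This is at most $S_C(\tau,y_0)/\tau$. By Lemma 3(ii), $g_C(\tau_C)\to0$ whenever $\tau_C\to0$ or $\infty$.

If instead $\tau_C\to\tau\in(0,\infty)$, bound $S_C(\tau_C,\cdot)$ by $S_C(\tau',\cdot)$ for $\tau'>\tau$. Apply Lemma 3(i) and the reverse Fatou lemma, then let $\tau'\downarrow\tau$. This gives $\limsup g_C(\tau_C)\le g(\tau)$. By compactness of $[0,\infty]$,

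$$\limsup_{C\to\infty}\,\sup_Ag_C\le\sup_Ag\qquad\text{for every }A\text{ closed in }(0,\infty). \tag{14}$$

Now take any allocation and put $p_i(y)=G_C(\tau_i,y)/n$. For $y\ge y_0$ and a fixed $y_1<y_0$ in $I$, we have $G_C(\tau,y)\le S_C(\tau,y_1)/(y_0-y_1)$. Thus $p_i=O(1/n)$ uniformly. Concavity of $1-e^{-x}$ gives

$$1-\prod_i(1-p_i)\le1-e^{-(1+o(1))\sum_ip_i}\le1-w+w\Big((1+o(1))\sum_ip_i-\Lambda_*\Big).$$

Integrating over $y\ge y_0$, we obtain

$$\frac{U-b}a\le y_0+\int_{y_0}^\infty(1-w)\,dy-\int_{y_0}^\infty w\Lambda_*\,dy+(1+o(1))\sum_i\frac{\tau_i}n\,g_C(\tau_i).$$

The weights $\tau_i/n$ sum to one. Apply (14) and then let $y_0\downarrow\inf I$. This gives the upper bound $J(\Lambda_*)$. If the weight in $A$ tends to $f>0$ along a subsequence, the same argument gives the strictly smaller bound $J(\Lambda_*)-f(g_*-\sup_Ag)$. ∎

### 4.7 Gumbel priors: proof of Theorem 2

Take $\Lambda_*(y)=e^{-y-1/(2L)}$. Then $J(\Lambda_*)=\gamma-1/(2L)$ and $g_*=1$. Moreover,

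$$g(\tau)=\frac1\tau\exp\Big(\frac1{2L}-\frac1{2L\tau}\Big),$$

except that $g=0$ on $(0,1)$ when $L>1/2$.

If $L=1/2$, then $g$ increases strictly up to $\tau=1$ and decreases strictly afterwards. If $L>1/2$, it decreases strictly on $[1,\infty)$. In both cases $g\le1$ and $\sup_{|\tau-1|\ge\varepsilon}g<1$, so both parts of Lemma 5 apply.

By Lemma 4, even allocation with time $\tau>1$ has limiting value $\gamma-\log\tau-1/(2L\tau)$. This tends to $J(\Lambda_*)$ as $\tau\downarrow1$. Thus $(V-b)/a$ and $(V_e-b)/a$ both tend to $J(\Lambda_*)$. Every near-optimal allocation concentrates its capacity at $\tau=1$, and in particular $n/M^*\to1$. ∎

**Examples.** The quantity $L(n)$ is unchanged by increasing affine transformations of the prior. By (8), it tends to $1/2$ whenever $x_n(u)\ge c\log u$ throughout the range, for some $c>0$.

Write $q(j)=Q(e^j)$, $j=\log n$ and $k=\log u$. In each example we may take $a(n)=q'(j)$. Gaussian and exponential priors have nondecreasing hazard rate, so $q$ is concave and $c=1$ works. Their scales are $a(n)\sim(2\log n)^{-1/2}$ and $a(n)=1$. For the tail $\exp(-x^\beta)$ we have $q(j)=j^{1/\beta}$, and

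$$x_n(u)=\beta j\big(1-(1-k/j)^{1/\beta}\big)\ge\min(1,\beta)\,k.$$

For $e^{\sigma Z}$ we have $q=e^{\sigma q_0}$, where $q_0$ corresponds to the Gaussian prior. Put $\epsilon=\sigma q_0'(j)\sim\sigma/\sqrt{2j}$. Concavity of $q_0$ gives $x_n(u)\ge(1-e^{-\epsilon k})/\epsilon\ge k/(1+\epsilon k)$. Hence

$$\frac{2k}{x_n(u)^2}\le\frac2k+4\epsilon+2\epsilon^2k.$$

The right side is convex on $[4,j]$, with endpoint values tending to $1/2$ and $\sigma^2$. Conversely, $x_n(u)\to1/\epsilon$ as $u\uparrow n$, so $L(n)\ge2j\epsilon^2\to\sigma^2$. Therefore $L(n)\to\max(1/2,\sigma^2)$.

### 4.8 Weibull priors: proof of Theorem 3

Use the variables $r=-y>0$ and $s=\tau^{-1/2}$. Even allocation corresponds to $\Lambda_s(r)=s^{\alpha+2}N(r/s)$, and $J(\Lambda_s)=-\rho(s)$. Part **(a)** follows from (13).

Given an observation $z$ of unit precision, the distance $\xi$ to the endpoint has posterior density proportional to $\xi^{\alpha-1}e^{z\xi-\xi^2/2}$ on $(0,\infty)$. Its mean is $r(z)$, its variance is $v=r'$, and its third central moment is $v'$. Integration by parts gives

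$$\mathbb E[\xi^2\mid z]=\alpha+zr,\qquad v=\alpha+zr-r^2. \tag{15}$$

A dot will denote differentiation with respect to $\log r$. By (3), $\dot N=\alpha N/v$.

**Lemma 6.** If $\alpha\ge1$, then $v<1$, the ratio $\dot N/N$ is strictly decreasing, and $\dot N$ is strictly increasing.

*Proof.* Another integration by parts shows that $r-z$ equals $(\alpha-1)\mathbb E[1/\xi\mid z]$ if $\alpha>1$, and $\varphi(z)/\Phi(z)$ if $\alpha=1$. Both have negative derivative in $z$, so $v<1$.

Let $\chi=\dot v=rv'/v$. Differentiating (15) and eliminating $z$ gives

$$\chi=r^2\Big(\frac1v-1\Big)+v-\alpha,\qquad \dot\chi=2(\chi+\alpha-v)+\chi\Big(1-\frac{r^2}{v^2}\Big).$$

As $z\to-\infty$, the posterior law of $|z|\xi$ tends to the Gamma law of shape $\alpha$, with all moments. Thus $r\sim\alpha/|z|$, $v\sim\alpha/z^2$ and $v'\sim2\alpha/|z|^3$. It follows that $\chi\sim2\alpha/z^2$, so $0<\chi<\alpha$ for very negative $z$.

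We claim that $\chi$ never leaves this interval. At a first exit through $0$, we would have $\dot\chi=2(\alpha-v)>0$, which is impossible. At a first exit through $\alpha$, we would have

$$\frac{r^2}{v^2}=\frac{2\alpha-v}{v(1-v)}\ge4(2\alpha-v),\qquad\text{so}\qquad\dot\chi\le\alpha-(4\alpha-2)(2\alpha-v)<0.$$

This is also impossible. The lemma follows because $\dot N/N$ has derivative $-\alpha\chi/v^2$ and $\ddot N=\alpha N(\alpha-\chi)/v^2$. ∎

**(b)** By Lemma 6, $N(r)\ge N(1)r^\alpha$ for $r\ge1$, and $N$ and $\dot N$ grow at most polynomially. This justifies differentiating under the integrals below.

Let $s_*$ minimize $\rho$, and take $w=e^{-\Lambda_{s_*}}$ in Lemma 5. As a function of $s$, the gain is $g(s)=\int_0^\infty w\Lambda_s\,dr$. Hence $g(s_*)=g_*$ and $g'(s_*)=-\rho'(s_*)=0$. A change of variables gives

$$\frac{sg'(s)}{g(s)}=\alpha+2-\frac{\int_0^\infty(\dot N/N)(r)\,w(sr)N(r)\,dr}{\int_0^\infty w(sr)N(r)\,dr}. \tag{16}$$

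For $s_2>s_1$, the ratio $w(s_2r)/w(s_1r)$ is strictly decreasing in $r$, because $\dot N$ is strictly increasing. Raising $s$ therefore shifts the density proportional to $w(sr)N(r)$ downwards in likelihood-ratio order. Since $\dot N/N$ is strictly decreasing, (16) is strictly decreasing in $s$.

Thus $g$ increases strictly up to $s_*$ and decreases strictly afterwards. Both parts of Lemma 5 apply, and the upper bound matches (13). Finally, for $s\ne s_*$, convexity of $e^{-x}$ gives $\rho(s)-\rho(s_*)\ge g(s_*)-g(s)>0$. The minimizer is therefore unique, and $M^*/n\to s_*^2$.

**(c)** Let $\alpha\le1$. We first record two estimates.

Since $v>0$, (15) gives $r(-1)<\alpha$ and $r(z)\le z+2$ for $z\ge-1$. On this range $F(z)\ge\bar\Phi(2)(z+2)^\alpha$. Hence

$$N(r)\ge\max(1,r)^\alpha/50\qquad(r\ge\alpha). \tag{17}$$

Next let $z\le0$. The ratio $\mathbb E[\xi^2\mid z]/r$ is the posterior mean for exponent $\alpha+1$. By (15) for that exponent, it is at most $\sqrt{\alpha+1}<2$. Using (15) again, and the inequality $u^\alpha\le1+u$, we get

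$$r(z)\ge\frac\alpha{|z|+2},\qquad F(z)\le\Phi(z)+\varphi(z)\le e^{-z^2/2}. \tag{18}$$

Now let $\alpha$ be small. If $s\ge\alpha^{-1/3}$, take $z=-\sqrt{6\log s}$. Then $s^{\alpha+2}F(z)\le1$, so (18) gives

$$\rho(s)\ge\frac{s\alpha}{e(2+\sqrt{6\log s})}\ge\alpha s^{3/4}\ge\alpha^{3/4}.$$

If $s\le\alpha^{-1/3}$, compare with an agent who sees the $s^2n$ drifts exactly:

$$\rho(s)\ge\int_0^\infty e^{-s^2r^\alpha}dr=\Gamma(1+1/\alpha)\,s^{-2/\alpha}\ge(\alpha^{-1/3}/e)^{1/\alpha}\ge1.$$

Hence $\rho_\alpha\ge\alpha^{3/4}$.

For comparison, give half the capacity to a block with $s=s'=\alpha^{-1/6}$ and half to a block with $s=s''=\alpha^{-1}$. By Lemma 4, the limiting scaled regret is $\int_0^\infty e^{-(\Lambda_{s'}+\Lambda_{s''})/2}\,dr$. Split this integral at $\alpha s'$ and $s''$. By (17), it is at most

$$\alpha s'+s''e^{-s'^2/100}+s''\int_1^\infty e^{-s''^2u^\alpha/100}\,du=(1+o(1))\,\alpha^{5/6}\qquad(\alpha\to0),$$

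where the last integral is bounded using $u^\alpha\ge1+\alpha\log u$. Comparing with $\alpha^{3/4}$ proves (c). ∎

### 4.9 Fréchet priors: proof of Theorem 4

Write $\theta=\tau^{-1/2}$ throughout.

**Even allocations.** With $\lambda=\theta^{2-\alpha}$, even allocation gives $\Lambda(y)=\lambda\max(y/\theta,1)^{-\alpha}$. Its value is $\lambda^{-1/(\alpha-2)}h(\lambda)$, where

$$h(\lambda)=\int_0^\infty\big(1-e^{-\lambda\max(y,1)^{-\alpha}}\big)dy=\alpha\lambda e^{-\lambda}H(\lambda),\qquad h'(\lambda)=e^{-\lambda}(1+H(\lambda)).$$

The derivative of the logarithm of this value with respect to $\log\lambda$ is

$$\frac1\alpha+\frac1{\alpha H(\lambda)}-\frac1{\alpha-2}.$$

It is strictly decreasing and vanishes at $\lambda_e$. Equation (13) now gives the stated limits for $V_e$ and $M^*$.

**The uneven profile.** Define $w=e^{-\Lambda_*}$ by $w(\theta_0y)=e^{-\lambda_0}\omega(y)$, where

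$$\omega(y)=y^{\alpha-3}\quad(0<y\le1),\qquad\omega(y)=e^{\lambda_0(1-y^{-\alpha})}\quad(y\ge1).$$

Put $\Delta(y)=\omega(y)-y^{\alpha-3}$. By (4),

$$\int_1^\infty\Delta(y)\,y^{-\alpha}\,dy=H(\lambda_0)-\tfrac12=0. \tag{19}$$

On $[1,\infty)$, the function $\log(\omega(y)/y^{\alpha-3})$ is strictly concave in $\log y$ and vanishes at $y=1$. By (19), $\Delta$ must therefore be first positive and then negative. In particular, the initial slope $\alpha\lambda_0-(\alpha-3)$ is positive.

We can thus define a positive measure $\beta$ with density $(\alpha-3)\theta^{\alpha-1}$ on $(0,\theta_0)$ and an atom of mass $(\lambda_0-\frac{\alpha-3}\alpha)\theta_0^\alpha$ at $\theta_0$. This is the profile described after Theorem 4. Direct integration and (4) give

$$\int\theta^{-2}\,d\beta=1,\qquad\int\max(y,\theta)^{-\alpha}\,d\beta(\theta)=\Lambda_*(y). \tag{20}$$

Round $\theta$ upwards to a finite grid in $(0,\theta_0]$. This respects the budget, and unused time can be added without loss. Applying Lemma 4 and then refining the grid gives

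$$\liminf\frac{V(C)}a\ge J(\Lambda_*)=\theta_0e^{-\lambda_0}\Big(\frac{\alpha-3}{\alpha-2}+\frac{\alpha\lambda_0}2\Big)=\frac\alpha2e^{-\lambda_0}\theta_0^{\,3-\alpha}.$$

**Optimality.** At $\theta=\theta_0\vartheta$, the gain in Lemma 5 is

$$g=e^{-\lambda_0}\theta_0^{\,3-\alpha}\Big(\frac1{\alpha-2}+\frac12+\vartheta^2\int_1^\infty\Delta(y)\,y^{-\alpha}\min\{1,(y/\vartheta)^\alpha\}\,dy\Big).$$

For $\vartheta\le1$ the integral vanishes by (19). So $g$ is constant on the support of $\beta$, and by (20) this constant is $g_*$. For $\vartheta>1$, the last factor in the integrand is nondecreasing, while $\Delta$ changes sign once from positive to negative. By (19), the integral is then nonpositive. Thus $g\le g_*$ everywhere, and Lemma 5 gives $V(C)/a\to J(\Lambda_*)$.

It remains to prove the strict gap. For an even allocation with time $\tau$, the function $\Lambda$ is bounded, whereas $\Lambda_*$ is not. Strict convexity of $e^{-x}$ gives

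$$J(\Lambda)-J(\Lambda_*)<\int_0^\infty w\,(\Lambda-\Lambda_*)\,dy=g(\tau)-g_*\le0.$$

Applying this to the best even allocation completes the proof. ∎
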